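# Sequential Information Maximization: What Does an Unknown Budget Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy policy for sequential information maximization does not need to know how many tests it may perform. Chen, Hassani, Karbasi and Krause showed that, under separable noise and up to an additive error, it is within a logarithmic factor of the optimal adaptive policy at every budget. We determine how far any single policy, with unlimited computation, can improve such a guarantee. For conditionally independent tests and a uniform prior on $n$ hypotheses, the best worst-case factor is $(1+o(1))\ln\ln n$ for randomized policies and $\Theta(\sqrt{\log n/\log\log n})$ for deterministic ones. The upper bounds allow arbitrary persistent noise channels. The randomized lower bound holds even for noiseless binary tests. We also find the optimal orders in terms of $n$ and the smallest prior mass. For unrestricted priors they are $\Theta(\log n)$ and $\Theta(n)$, and greedy attains the latter.

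**Keywords:** Active learning, Information theory, Competitive analysis

## 1. Introduction

In diagnosis, experimental design and active learning, tests are chosen one at a time in order to learn about a hidden variable $Y$. Progress is often measured by the mutual information between $Y$ and the observations. The number of tests is frequently unknown at the outset: a user stops answering, or a study loses its funding. One then wants a single policy that performs well whenever it is stopped.

The usual choice is the greedy policy, which always performs the test that is currently most informative. Let $V(k)$ be the largest information obtainable with $k$ adaptive tests, and let $I_k(\pi)$ be the information that a policy $\pi$ holds after $k$ tests. For $n$ hypotheses and conditionally independent tests, Chen et al. (2015, Theorem 2) proved that, in bits,

$$I_{k'}(\pi_{\mathsf{Greedy}})\ge (V(k)-\delta)\left(1-\exp\left(-\frac{k'S_{\min}}{7k\max\{\log_2 n,\log_2(1/\delta)\}}\right)\right) \tag{1}$$

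for all $k,k'$ and $\delta>0$. Here $S_{\min}$ is the smallest squared total variation distance between two rows of a noise channel. Taking $k'=k$, one policy is within a factor $O(\log(n/\delta)/S_{\min})$ of $V(k)-\delta$ at all budgets at once.

They also give an example on which greedy performs poorly, and suggest that planning ahead may be needed. Planning, however, is done for a particular budget, and a plan for one budget may be nearly worthless at another. This raises the question of how much of the loss in (1) is shared by every policy that does not know its budget.

**Our contribution** We answer this question with matching upper and lower bounds. The table gives the best factor $\rho$ for which every instance has a policy with $I_k(\pi)\ge V(k)/\rho$ for all $k$.

| Prior on $n$ hypotheses | Randomized | Deterministic |
|---|---|---|
| uniform | $(1+o(1))\ln\ln n$ | $\Theta(\sqrt{\log n/\log\log n})$ |
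| all masses at least $e^{-L}$ | $\Theta(\log\min\{n,L\})$ | $\Theta(\min\{n,\sqrt{L/\log L}\})$ |
| unrestricted | $\Theta(\log n)$ | $\Theta(n)$, attained by greedy |

In particular, no selection rule has a constant-factor version of (1) at $k'=k$, however far it looks ahead. The lower bounds need no complexity assumption. The matching policies, apart from greedy, use optimal fixed-budget policies as subroutines, and we do not claim that they are efficient.

## 2. Related Work

**Greedy Information Gathering.** For non-adaptive selection of conditionally independent tests, mutual information is submodular, so greedy obtains a $1-1/e$ fraction of the best fixed set at every budget (Krause and Guestrin, 2005). Adaptive submodularity gives the same guarantee against adaptive policies (Golovin and Krause, 2011), but mutual information lacks this property. The closest work to ours is Chen et al. (2015). At one end of its parameter range, their Appendix C example has a uniform prior and puts greedy a factor $\Omega(\log n/\log\log n)$ from optimal. That example bounds one policy at one budget. Our examples borrow its treasure-hunt idea, also found in Golovin et al. (2010), and bound all policies. Gu et al. (2025) study the growth of the optimal information in a particular bandit model.

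**Incremental Maximization.** Bernstein et al. (2017) ask for one ordering of a ground set that is good at every cardinality. Constant ratios are possible for monotone *accountable* objectives, where some element can always be removed at no more than the average loss. Disser et al. (2023) sharpen these bounds, and give a three-element example with unbounded ratio when accountability fails. The conflict in that example underlies our deterministic lower bound. Their upper bounds do not apply here, since a policy may collect almost all its information in its last test. We know of no earlier tight bounds for adaptive information maximization with an unknown budget.

**Contract Scheduling and Online Search.** Running optimal policies of lengths $1,2,4,\dots$ gives $I_{4k}\ge V(k)$ (Russell and Zilberstein, 1991). Angelopoulos (2015) studies randomly shifted versions of this schedule. These methods use extra tests, and say nothing at $k'=k$ unless the growth of $V$ is controlled. In online search with prices in $[1,B]$, the optimal ratios are $\sqrt B$ without randomization and $\Theta(\log B)$ with it (El-Yaniv et al., 2001). Our randomized bounds use the weighting familiar from that problem. Here the range of $V$ can be far larger than $\log n$, and the work lies in determining which budgets conflict.

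## 3. Preliminaries

### 3.1. Basic Model

An *instance* consists of a hidden variable $Y$, with a known prior $p$ on finitely many hypotheses, and finitely many tests $X_1,\dots,X_m$. The tests have finite alphabets and known laws, and are conditionally independent given $Y$. Noise is persistent: repeating a test returns the same value. Information is measured in nats unless stated otherwise, and $h$ denotes binary entropy.

### 3.2. Policies

A deterministic policy is a decision tree. We allow idle steps, and regard a repeated test as an idle step. Thus no test occurs twice on a path. A randomized policy is a mixture of deterministic ones.

Let $\Psi_k$ list the first $k$ tests and their outcomes. Put

$$I_k(\pi)=\mathbb I(Y;\Psi_k),\qquad V(k)=\max_\pi I_k(\pi),$$

with $V(k)=0$ for $k\le0$. The posterior depends on the random seed only through $\Psi_k$, so $I_k$ of a mixture is the average over its components. Hence $V(k)$ is attained by a deterministic policy $\pi_k^*$. We assume $V(1)>0$, since otherwise $V$ vanishes.

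**Definition 1** *A policy is $\rho$-competitive if $I_k(\pi)\ge V(k)/\rho$ for all $k\ge1$. For a given instance, $\rho_{\rm rand}$ and $\rho_{\rm det}$ are the infima of such $\rho$ over randomized and deterministic policies.*

### 3.3. Restarts and Subtrees

We use three elementary facts.

First, conditioning on a history gives another instance, in which the tests already performed are constants. If we run $\pi$ from scratch for $a$ steps after any prefix, the combined transcript contains that of $\pi$. It therefore carries information at least $I_a(\pi)$.

Second, let $u$ be a node of a decision tree, with posterior $p_u$. The subtree below $u$ uses no test on the path to $u$. Its transcript is therefore generated from $Y$ by the same channel $Q_u$, whether we run it after $u$ or from the start.

Third, let $F_Q(q)$ be the mutual information of a channel $Q$ with input law $q$. This function is concave and nonnegative, so

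$$p\ge\alpha q\ \text{ pointwise}\quad\Longrightarrow\quad F_Q(p)\ge\alpha F_Q(q). \tag{2}$$

## 4. Main Results

**Theorem 2** *Over instances with a uniform prior on $n$ hypotheses, as $n\to\infty$,*

$$\sup\rho_{\rm rand}=\ln\ln n\pm O(\ln\ln\ln n),\qquad \sup\rho_{\rm det}=\Theta\left(\sqrt{\frac{\log n}{\log\log n}}\right).$$

*The randomized lower bound holds even for noiseless binary tests.*

**Theorem 3** *Let $n\ge16$ and $L\ge\ln n$. Over instances with at most $n$ hypotheses, each of prior mass at least $e^{-L}$,*

$$\sup\rho_{\rm rand}=\Theta(\log\min\{n,L\}),\qquad \sup\rho_{\rm det}=\Theta\left(\min\left\{n,\sqrt{L/\log L}\right\}\right).$$

*The lower bounds hold even when $S_{\min}\ge1/4$. Greedy is $(n+1)$-competitive for every prior.*

Letting $L\to\infty$ shows that greedy is optimal among deterministic policies, up to a constant, when the ratio is expressed in $n$ alone. The hard instances in this limit carry very little information. If we allow an additive error as in (1), the dependence on the prior disappears.

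**Corollary 4** *Let $n\ge16$, $0<\delta\le1/2$ and $L=\ln(n/\delta)$. Every instance with at most $n$ hypotheses has a randomized policy and a deterministic policy satisfying $I_k(\pi)\ge(V(k)-\delta)/\rho$ for all $k$, with $\rho$ of the respective order in Theorem 3. For $\delta\le1/n$, these orders are optimal.*

Bound (1) also allows $k'>k$. A proportional surplus of tests removes the dependence on $n$, at the following rate.

**Theorem 5** *Let $0<\eta\le1/2$. The best factor $\rho$ such that every instance has a randomized policy with $I_{\lfloor(1+\eta)k\rfloor}(\pi)\ge V(k)/\rho$ for all $k$ is $\Theta(\eta^{-1}\log(1/\eta))$. The lower bound holds for uniform priors and noiseless binary tests.*

**Discussion.** Roughly speaking, a better deterministic policy can replace the logarithmic factor in (1) by its square root, and a randomized policy can replace it by its logarithm. Neither can do more in the worst case.

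The two lower bounds have different sources. The randomized one comes from many nearby budgets that call for incompatible plans. The deterministic one arises at budgets 1 and 2, and uses one test with many outcomes. The upper bound shows that no longer chain of conflicts is worse. We do not determine the deterministic ratio for binary tests.

The upper bounds of Theorems 2 and 3 are proved in Section 5, and the remaining upper bounds in Appendix A. Appendices B and C contain the lower bounds.

## 5. Proofs

Two lemmas drive the upper bounds. The first says that a delay is harmless if little could have been learned during it.

**Lemma 6** *Suppose all prior masses are at least $e^{-L}$. For every deterministic policy $\pi$, integers $a,b\ge0$ and $\lambda>0$,*

$$I_{a+b}(\pi)\le\frac{e^\lambda-1}{\lambda}V(a)+\left(1+\frac L\lambda\right)I_b(\pi). \tag{3}$$

*Moreover, for every prior on at most $n$ hypotheses,*

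$$V(a+b)\le V(a)+nV(b). \tag{4}$$

The second lets a deterministic policy imitate a random choice among a few policies. The first policy on the list suffers no delay.

**Lemma 7** *There are constants $1=c_0\ge c_1\ge\dots>0$ with the following property. For any instance, deterministic policies $\pi_0,\dots,\pi_r$ and lengths $a_0,\dots,a_r\ge0$, some deterministic policy $\sigma$ satisfies*

$$I_{a_i+i}(\sigma)\ge c_r\,I_{a_i}(\pi_i)\qquad(0\le i\le r).$$

We call $\sigma$ the *merge* of these policies. We first derive the upper bounds, and prove the lemmas in Sections 5.3 and 5.4.

We begin with greedy. By (4), $V(k)\le nkV(1)$ in every instance. Apply this to the conditional instance after $\ell<k$ greedy steps. Restarting $\pi_k^*$ shows that the next step gains at least $(V(k)-I_\ell)/(nk)$ in expectation. Summing over $\ell$ gives $I_k\ge(V(k)-I_k)/n$, so greedy is $(n+1)$-competitive.

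Since $n\le e^L$, this also settles the case where $\Lambda=\min\{n,L\}$ is bounded. From now on, $\Lambda$ exceeds a large absolute constant. The uniform prior is the case $L=\ln n$.

### 5.1. The Randomized Upper Bound

Put $\epsilon=1/\ln\Lambda$ and $B=2\Lambda/\epsilon^2$. By (3) with $\lambda=\epsilon$, or by (4),

$$V(a+b)\le(1+\epsilon)V(a)+\epsilon B\,V(b).$$

Consequently,

$$V(t)\ge B\,V(s)\quad\Longrightarrow\quad V(t-s)\ge(1-2\epsilon)V(t). \tag{5}$$

We now select a random set of budgets. Let

$$x_k=1-\frac{V(k-1)}{V(k)},\qquad \Phi_k=\sum_{j=1}^k x_j,\qquad w=1+\ln B.$$

Draw $U$ uniformly from $[0,w)$, and select $k$ if $(\Phi_{k-1},\Phi_k]$ meets $U+w\mathbb Z$. This happens with probability $x_k/w$. If $s<t$ are both selected, then

$$w\le x_s+\sum_{s<j\le t}x_j\le1+\ln\frac{V(t)}{V(s)},$$

so $V(t)\ge B\,V(s)$.

Between consecutive selected budgets $s<t$, starting from $s=0$, the policy runs $\pi^*_{t-s}$ from scratch. Fix $k$ and $U$, and let $t$ be the last selected budget not exceeding $k$, or $0$ if there is none. By (5), the information at time $k$ is at least

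$$(1-2\epsilon)V(t)\ge(1-2\epsilon)(1-1/B)\sum_{j\le k\text{ selected}}V(j).$$

The sum has expectation $\sum_{j\le k}x_jV(j)/w=V(k)/w$. Therefore

$$\rho_{\rm rand}\le\frac{w}{(1-2\epsilon)(1-1/B)}=\ln\Lambda+2\ln\ln\Lambda+O(1).\qquad\blacksquare$$

### 5.2. The Deterministic Upper Bound

Put $R=\sqrt{L/\ln L}$ and $\Gamma=L^{1/10}$. We construct an $O(R)$-competitive policy. Measure information in units of $V(1)$. The symbols $\gtrsim$ and $\lesssim$ hide absolute constants, and $L$ is large compared with all of them.

**Step 1: Consequences of Lemma 6.** Taking $\lambda=1$ gives, for deterministic $\sigma$ and $0\le b\le k$,

$$I_k(\sigma)\le2V(k-b)+2L\,I_b(\sigma). \tag{6}$$

In particular, $V(k)\le2V(k-b)+2LV(b)$, which also holds trivially for $b>k$. The case $b=1$ reads

$$V(k)+2L\le2\,(V(k-1)+2L). \tag{7}$$

Taking $\lambda=(\ln L)/20$ gives $I_k(\sigma)\le\sqrt\Gamma\,V(k-b)+21R^2I_b(\sigma)$. Hence

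$$I_k(\sigma)\gtrsim V(k)\ \text{ and }\ V(k-b)\lesssim V(k)/\Gamma\quad\Longrightarrow\quad I_b(\sigma)\gtrsim V(k)/R^2. \tag{8}$$

In words, a policy that keeps up with a sharp rise in $V$ must learn something in its first steps.

**Step 2: Budgets of large value.** We prove the following claim.

*For every list $(a_0,\dots,a_s)$ with $s\le2$ and all $V(a_i)\le L^2$, there is a deterministic policy $\sigma$ such that*

$$I_{a_i+i}(\sigma)\gtrsim V(a_i)\ \text{ for all }i,\qquad I_k(\sigma)\gtrsim\frac{V(k)}{L^{1/4}}\ \text{ whenever }V(k)\ge L^{5/4}. \tag{9}$$

For $j\ge5$, let $t_j$ be the first budget with $V(t_j)\ge L^{j/4}$, or $\infty$ if there is none. By (7), $V(t_j)\le3L^{j/4}$ when $t_j$ is finite. For $g\ge1$, let *group $g$* consist of the indices $5g\le j\le5g+4$ with $t_j<\infty$. Put $T_g=t_{5g+4}$ and $T_{-1}=T_0=0$. For $j$ in group $g$, define

$$\ell_j=t_j-24-T_{g-2}.$$

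Applying (7) 24 times gives $V(t_j-24)\gtrsim L^{j/4}$. Also $2LV(T_{g-2})\le6L^{(j-2)/4}$. Thus (6) gives $V(\ell_j)\gtrsim L^{j/4}$.

Let $c=c_{12}$. We build policies $\sigma_g$ that satisfy the first part of (9), together with

$$I_{t_j}(\sigma_g)\ge c^2V(\ell_j)\ \text{ in groups }1,\dots,g,\qquad I_{t_j-12}(\sigma_g)\ge cV(\ell_j)\ \text{ in group }g+1.$$

Let $\sigma_1$ be the merge of $\pi^*_{a_0},\dots,\pi^*_{a_s}$, in this order, followed by the $\pi^*_{\ell_j}$ of groups 1 and 2. There are at most 13 policies, so Lemma 7 gives the required bounds.

If $T_g<\infty$, let $\sigma_{g+1}$ follow $\sigma_g$ for $T_g$ steps. In each resulting conditional instance, it then runs the merge of at most ten policies:

- for $j$ in group $g+1$, the continuation of $\sigma_g$ up to time $t_j-12$, which is empty if that time has passed;
- for $j$ in group $g+2$, the policy $\pi^*_{\ell_j}$ run from scratch.

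The merge delays each of them by at most 12 steps and keeps a fraction $c$ of its conditional information. The information in the first $T_g$ steps is kept in full. The chain rule therefore gives the bounds for groups $g+1$ and $g+2$.

The earlier guarantees concern times at most $T_g$, so they are unaffected. This includes those for the list, because (7) gives $V(a_i+i)<L^{9/4}$ and hence $a_i+i<T_1$.

Since $V$ is bounded, we reach a $g$ with $T_g=\infty$, and take $\sigma=\sigma_g$. If $t_j\le k<t_{j+1}$, then $I_k(\sigma)\gtrsim L^{j/4}$ and $V(k)<L^{(j+1)/4}$. This proves the claim.

**Step 3: Choosing the list.** Say that a budget $k$ is *covered* if $I_k(\sigma)\gtrsim V(k)/R$. By (9), every list covers all budgets with $V(k)\ge L^{5/4}$.

Let $k_1$ be the first budget with $V(k_1)>R$. If there is none, the list $(1)$ covers everything. Otherwise define $a$ and a list $\mathcal A$ as follows.

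- If $V(k_1-1)\ge V(k_1)/\Gamma$, take $a=k_1-1$ and $\mathcal A=(1,a)$. Then $I_1\gtrsim1$ covers $k\le a$, and $I_{a+1}\gtrsim V(a)$.
- Otherwise take $a=k_1$ and $\mathcal A=(a,1)$. Then $I_a\gtrsim V(a)$, and $I_2\gtrsim1$ covers $2\le k<a$. Budget 1 is covered by (8), which gives $I_1\gtrsim V(a)/R^2>1/R$.

In both cases $V(a)\ge R/\Gamma$, and $\mathcal A$ covers all budgets with $V(k)\le RV(a)$. This remains true if we append an entry to $\mathcal A$.

Let $k_2$ be the first budget with $V(k_2)>RV(a)$. If there is none, we are done. By (7), $V(a)\le4L$ and $V(k_2)\le L^2$, so the claim applies to every list used in this step. Since $V(k_2)\ge R^2/\Gamma$ and $R^3/\Gamma^2\ge L^{5/4}$, all budgets $k\ge k_2$ are covered once

$$I_{k_2}(\sigma)\gtrsim V(k_2)/\Gamma. \tag{10}$$

*Case 1: $V(k_2-2)\ge V(k_2)/\Gamma$.* Append $k_2-2$ to $\mathcal A$. Then (10) holds, and all budgets are covered.

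*Case 2: $V(k_2-2)<V(k_2)/\Gamma$.* Use the list $(k_2,a)$ instead. It satisfies (10) and covers $a<k<k_2$. By (8) with $b=2$,

$$I_2(\sigma)\gtrsim V(k_2)/R^2>V(a)/R,$$

which covers $2\le k\le a$. If $I_1(\sigma)\ge1/R$, we are done.

Otherwise, (6) gives $V(k_2)\lesssim V(k_2-1)+L/R$. As $L/R=o(R^2/\Gamma)$, it follows that $V(k_2-1)\gtrsim V(k_2)$. Now use the list $(k_2-1,a)$. It again satisfies (10) and covers $a<k<k_2$. This time (8) applies at budget $k_2-1$ with $b=1$. It gives $I_1(\sigma)\gtrsim V(a)/R$, which covers every $k\le a$. ∎

### 5.3. Proof of Lemma 6

For a channel $Q$, let $Qp$ be its output law under the prior, and put

$$f_Q(y)=D(Q(\cdot\mid y)\,\|\,Qp).$$

Then $\mathbb E_pf_Q=F_Q(p)$. For any input law $q$,

$$F_Q(q)=\mathbb E_qf_Q-D(Qq\,\|\,Qp)\le\mathbb E_qf_Q. \tag{11}$$

Since $Qp\ge p(y)Q(\cdot\mid y)$, we have $0\le f_Q\le L$.

The Donsker–Varadhan inequality states that $\mathbb E_qg\le D(q\|p)+\ln\mathbb E_pe^g$ for every function $g$. Apply it to $g=\lambda f_Q/L$, and use $e^{\lambda x}\le1+(e^\lambda-1)x$ on $[0,1]$. This gives

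$$F_Q(q)\le\frac L\lambda D(q\|p)+\frac{e^\lambda-1}{\lambda}F_Q(p). \tag{12}$$

Let $u$ be the random node that $\pi$ reaches after $b$ steps, and let $Q_u$ be the channel of the next $a$ steps. Then

$$I_{a+b}(\pi)=I_b(\pi)+\mathbb E\,F_{Q_u}(p_u),\qquad \mathbb E\,D(p_u\|p)=I_b(\pi),\qquad F_{Q_u}(p)\le V(a).$$

Substituting (12) proves (3).

For (4), cut $\pi^*_{a+b}$ after $a$ steps instead. Now $p(y)f_{Q_u}(y)\le F_{Q_u}(p)\le V(b)$ for all $u$ and $y$. By (11),

$$\mathbb E\,F_{Q_u}(p_u)\le\mathbb E\,f_{Q_u}(Y)\le\sum_yp(y)\max_uf_{Q_u}(y)\le nV(b).\qquad\blacksquare$$

### 5.4. Proof of Lemma 7

The argument is a form of cut-and-choose. One policy divides the possible histories into parts that are all acceptable to it, and keeps a part that the others can spare.

We use induction on $r$, the case $r=0$ being trivial. Put $v_i=I_{a_i}(\pi_i)$, $\theta=1/(4r+4)$ and $c_r=\theta c_{r-1}/2$. If some $v_i=0$, discard that policy and apply induction.

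**Step 1: Shortening the policies.** Truncate $\pi_i$ at depth $a_i$. For a node $u$ of positive probability, let

$$\phi_i(u)=\Pr(u)\,F_{Q_u}(p_u)$$

be the contribution of its subtree. This equals $v_i$ at the root and $0$ at the leaves. By the chain rule, it is at least the sum of the values at the children.

Call $u$ *heavy* if $\phi_i(u)>\theta v_i$. The heavy nodes form a subtree containing the root. Let $s_i-1$ be their largest depth, so that $1\le s_i\le a_i$. Let $\pi_i'$ be the subtree at a deepest heavy node $u$. It has length $a_i-s_i+1$. Since $p\ge\Pr(u)p_u$, inequality (2) shows that $\pi_i'$, run from the start, gains at least $\theta v_i$.

**Step 2: Dividing the histories.** Let $j$ be the smallest index that minimizes $s_j$. Run $\pi_j$ until it first reaches a node $Z$ that is not heavy. This takes at most $s_j$ steps, and

$$v_j=\mathbb I(Y;Z)+\sum_z\phi_j(z).$$

For $i\ne j$, let $\Psi^i$ be the transcript of $\pi_i'$, and put

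$$w_i(z)=\Pr(Z=z)\,\mathbb I(Y;\Psi^i\mid Z=z).$$

We claim that some set $A$ of values of $Z$ satisfies

$$\mathbb I(Y;Z)+\sum_{z\in A}\phi_j(z)\ge\theta v_j,\qquad \sum_{z\notin A}w_i(z)\ge\frac12\sum_zw_i(z)\quad(i\ne j). \tag{13}$$

If $\mathbb I(Y;Z)\ge v_j/2$, take $A=\emptyset$. Otherwise the weights $\phi_j(z)$ sum to more than $2(r+1)\theta v_j$, and each is at most $\theta v_j$. We can therefore form $r+1$ disjoint sets, each of weight in $[\theta v_j,2\theta v_j)$. For each of the $r$ indices $i\ne j$, at most one of these sets carries more than half of $w_i$. Some set is thus acceptable for all $i$.

**Step 3: The merged policy.** If $Z\in A$, continue with $\pi_j$. Otherwise apply the induction hypothesis, in the conditional instance, to the policies $\pi_i'$ with $i\ne j$, keeping their order.

By (13), $I_{a_j}(\sigma)\ge\theta v_j$. If $i<j$, then $s_i\ge s_j+1$ and $\pi_i'$ has position $i$. If $i>j$, then $s_i\ge s_j$ and $\pi_i'$ has position $i-1$. In both cases its guarantee takes effect by time $a_i+i$. Hence

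$$I_{a_i+i}(\sigma)\ge\mathbb I(Y;Z)+\frac{c_{r-1}}2\,\mathbb I(Y;\Psi^i\mid Z)\ge\frac{c_{r-1}}2\,\mathbb I(Y;\Psi^i)\ge c_rv_i.\qquad\blacksquare$$

## Appendix A. Supplemental Proofs

**Lemma 8** *An instance whose prior masses are all at least $n^{-1/2}$ can be turned into one with a uniform prior on exactly $n$ hypotheses and the same tests, changing every $I_k(\pi)$ by a factor $1\pm O(n^{-1/2})$.*

**Proof** Split each $y$ into $\lfloor np(y)\rfloor$ or $\lceil np(y)\rceil$ indistinguishable copies, with $n$ copies in total. The information about the copy equals the information about the original hypothesis. The law of the latter changes pointwise by a factor $1\pm n^{-1/2}$. Apply (2) in both directions. ∎

**Proof of the upper bounds in Corollary 4** Let $N=n/\delta$ and $\xi=N^{-3}$. Mix the prior with the uniform distribution, giving the latter weight $\xi$. The resulting prior $p'$ has masses at least $N^{-4}$. By (2), and by revealing which mixture component was used,

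$$(1-\xi)F_Q(p)\le F_Q(p')\le F_Q(p)+\zeta,\qquad \zeta=h(\xi)+\xi\ln n.$$

Take the policy that Theorem 3 gives for $p'$. We may assume that its ratio $\rho$ is at most $n+1$. Under $p$, it satisfies

$$\rho I_k\ge(1-\xi)V(k)-\rho\zeta\ge V(k)-(n+2)\zeta.$$

Finally, $(n+2)\zeta\le2nN^{-3}(1+4\ln N)\le\delta$. ∎

**Proof of the upper bound in Theorem 5** We use the standard randomly shifted geometric schedule. Let $b=1+3/\eta$, and draw $U$ uniformly from $[0,1)$. Run $\pi^*_{\lfloor x\rfloor}$ for $x=b^U,b^{U+1},\dots$ in turn. The run for $x$ ends by time $xb/(b-1)=(1+\eta/3)x$.

With probability $\ln(1+\eta/3)/\ln b=\Omega(\eta/\log(1/\eta))$, some $x$ lies in $[k,(1+\eta/3)k]$. That run gains at least $V(k)$ and ends by time $(1+\eta)k$. ∎

## Appendix B. An Example with Rare Hypotheses

Here we prove the lower bounds of Theorem 3 and Corollary 4, and the deterministic lower bound of Theorem 2.

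Let $M=2^d$ be the largest power of two with $M\le n-1$ and $M^2\ln M\le L$. Then $M=\Theta(\min\{n,\sqrt{L/\log L}\})$. We may assume $M\ge4$, since the bounds are otherwise trivial.

The hypotheses are the words $z\in\{0,1\}^d$, each of mass $e^{-L}$, and a null hypothesis. The words have total mass $q=Me^{-L}<1/2$. For each word there is a *confirmation test* $C_z=\mathbb 1\{Y=z\}$. There is also a *hint* $Z\in\{0,1\}^d$, which equals $Y$ if $Y$ is a word and is uniform under the null hypothesis. With $\omega=Le^{-L}$,

$$\mathbb I(Y;Z)=q\ln M\le\omega/M,\qquad \omega\le\mathbb I(Y;C_z)=h(e^{-L})\le2\omega.$$

**Deterministic policies.** Offer the hint as a single test. Observing $Z$ and then $C_Z$ identifies $Y$, so $V(2)=\mathbb H(Y)\ge M\omega$.

A policy that starts with the hint, or idles, has ratio at least $M$ at budget 1. Suppose it starts with $C_z$, and let $X$ be its second test after a negative answer. A positive answer identifies $Y$. By conditional independence,

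$$I_2\le\mathbb I(Y;C_z,X)\le2V(1)\le4\omega.$$

Thus $\rho_{\rm det}\ge M/4$. For Theorem 2, use this construction with $L=\frac12\ln n$ and apply Lemma 8.

**Randomized policies.** Now offer the hint only through its $d$ bits, as separate tests. These are conditionally independent given $Y$.

For $1\le k\le d+1$, read the first $k-1$ bits and confirm the word obtained by appending zeros. The confirmation succeeds with probability $2^{k-1}e^{-L}$, and the posterior then has divergence $L$ from the prior. Hence $V(k)\ge2^{k-1}\omega$.

Fix a deterministic policy. The hint is uniformly distributed. Given $Z=z$, the hypothesis is $z$ with probability $q$ and null otherwise. The two corresponding runs agree until $C_z$ is performed, say at time $\tau(z)\le\infty$. Since $h(q)/M\le e^{-L}\ln(e/q)\le\omega$,

$$I_k\le\mathbb I(Y;Z)+\mathbb I(Y;\Psi_k\mid Z)\le\omega\bigl(1+|\{z:\tau(z)\le k\}|\bigr).$$

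For each $z$ with $\tau(z)<\infty$, consider the binary outcome string under $Y=z$, up to its positive confirmation. These strings are prefix-free. Kraft's inequality gives $\sum_z2^{-\tau(z)}\le1$, and therefore

$$\sum_{k=1}^{d+1}\frac{I_k}{V(k)}\le2+\sum_z2^{2-\tau(z)}\le6.$$

The same holds for mixtures. Hence $\rho_{\rm rand}\ge(d+1)/6=\Omega(\log\min\{n,L\})$.

In both versions, distinct rows of each noise channel are at total variation distance at least $1/2$, so $S_{\min}\ge1/4$. For Corollary 4, use the construction with $L=\ln(1/\delta)\ge\frac12\ln(n/\delta)$. Then $V(k)\ge\omega\ge2\delta$, so the additive error changes the ratios by a factor of at most 2. ∎

## Appendix C. An Example where $\ln\ln n$ Is Necessary

### C.1. The construction strategy

We hide payloads of different sizes behind combination locks. A combination carries little information, but takes a long and highly predictable time to find. Larger payloads have slightly longer combinations. A policy has time to open only one lock, and must choose it without knowing the budget. In this appendix, information is measured in bits.

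### C.2. Details of the example

Lock $j\in[J]$ has a key $K_j\in[M]^{d_j}$ and a payload $P_j\in\{0,1\}^{v_j}$. The hypothesis $Y$ consists of all keys and payloads, and is uniform. There are two kinds of noiseless binary test:

- for any word $w$ of length at most $d_j$, whether $w$ is a prefix of $K_j$;
- for any $w\in[M]^{d_j}$ and $i\le v_j$, whether $K_j=w$ and the $i$th bit of $P_j$ is 1.

Lock $j$ is *opened* at the first time $\tau_j$ at which a test for it uses $w=K_j$. For $\Delta>0$, put

$$\mu_j=\frac{d_j(M-1)}2,\qquad \kappa=\sum_jd_j\log_2M,\qquad \epsilon=2J\exp\left(-\frac{2\Delta^2}{(M-1)^2\max_jd_j}\right).$$

**Lemma 9** *If $k\ge\mu_j+\Delta+d_j+v_j$, then $V(k)\ge(1-\epsilon)v_j$. Conversely, every policy satisfies*

$$I_k\le\kappa+\sum_jv_j\Pr(\tau_j\le k). \tag{14}$$

*Moreover, for any policy and any finite horizon, with probability at least $1-\epsilon$,*

$$\sum_{j:\tau_j\le k}(\mu_j-\Delta)\le k\quad\text{for all }k\text{ up to the horizon}. \tag{15}$$

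**Proof** For the first statement, find the digits of $K_j$ in order, trying the values $1,2,\dots$ for each. This takes $d_j$ successful tests. The numbers of failures are independent and uniform on $\{0,\dots,M-1\}$. By Hoeffding's inequality, with probability at least $1-\epsilon$ there is time left to read all of $P_j$. This event depends only on the key, so $V(k)\ge(1-\epsilon)v_j$.

For the other statements, it suffices to consider deterministic policies. The keys have entropy $\kappa$. Given the keys and the past, each outcome is either determined or a fresh payload bit of an opened lock. The chain rule gives (14).

For (15), fix the payloads. A *probe* asks whether one digit of one key has a given value. Simulate each test by probing the digits of its word from left to right, stopping at the first mismatch. Omit a probe if it was made before, or if its digit has already had a successful probe, since its answer is then known. After the horizon, probe the untried values of each remaining digit in a fixed order until one succeeds.

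Let $N_{j,i}\in\{0,\dots,M-1\}$ count the failed probes of digit $i$ of key $j$. The array $N$ determines the answer to every probe, hence the whole run, and hence the keys. The map from keys to arrays is thus an injection between sets of equal size. So the $N_{j,i}$ are independent and uniform.

Each test causes at most one failed probe, and all failed probes of lock $j$ occur by time $\tau_j$. Therefore

$$\sum_{j:\tau_j\le k}\ \sum_iN_{j,i}\le k.$$

By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ we have $\sum_iN_{j,i}\ge\mu_j-\Delta$ for all $j$. ∎

**Proof of the randomized lower bound in Theorem 2**

**Step 1.** For large $n$, set

$$r=\lceil\ln\ln n\rceil,\qquad J=\lfloor r(r-15\ln r)\rfloor,\qquad M=\lceil\ln n\rceil,$$

$$d_j=(J+j)r^4,\qquad v_j=\lceil r^{12}e^{j/r}\rceil,\qquad u=\frac{r^4(M-1)}2,\qquad \Delta=\frac u4.$$

Then $\mu_j=(J+j)u$, and

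$$\kappa\le4r^9,\qquad \sum_jv_j=O\left(\frac{\ln n}{r}\right),\qquad d_j+v_j\le\frac u4,\qquad \epsilon\le2r^2e^{-r^2/64}.$$

In particular, $\epsilon\sum_jv_j\le1$. The instance has $n^{o(1)}$ hypotheses, so by Lemma 8 it suffices to bound its ratio.

**Step 2.** Let $k_j=\lceil\mu_j+u/2\rceil$. Lemma 9 gives $V(k_j)\ge(1-\epsilon)v_j$. On the event (15), at most one lock is open at time $k_J$, and no lock $i>j$ is open at time $k_j$.

Let $x_i$ be the probability that (15) holds and lock $i$ is open at time $k_J$. Put $S_j=\sum_{i\le j}x_iv_i$. Then $\sum_ix_i\le1$, and (14) gives $I_{k_j}\le5r^9+S_j$. If the policy is $\rho$-competitive, it follows that

$$S_j\ge(1-\epsilon)v_j/\rho-5r^9\ge(1/\rho-r^{-2})\,v_j.$$

**Step 3.** Summation by parts gives

$$1\ge\sum_jx_j=\frac{S_J}{v_J}+\sum_{j<J}S_j\left(\frac1{v_j}-\frac1{v_{j+1}}\right)\ge\left(\frac1\rho-\frac1{r^2}\right)\left(1+\sum_{j<J}\Bigl(1-\frac{v_j}{v_{j+1}}\Bigr)\right).$$

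Each term $1-v_j/v_{j+1}$ is at least $1/r-1/r^2$. The last factor is therefore at least $r-15\ln r-2$. Rearranging,

$$\rho\ge r-15\ln r-3=\ln\ln n-O(\ln\ln\ln n).\qquad\blacksquare$$

**Proof of the lower bound in Theorem 5** We may assume that $\eta$ is small. Put $\beta=1+\eta$ and

$$J=\left\lfloor\frac{\ln(1/\eta)}{6\ln\beta}\right\rfloor,\qquad d_j=\lceil\beta^{3j}\sqrt M\rceil,\qquad v_j=2^jM,\qquad \Delta=M^{4/3}.$$

Keep $\eta$ fixed and let $M\to\infty$. Then $\mu_j\sim\beta^{3j}M^{3/2}/2$, while $\Delta$, $d_j$ and $v_j$ are $o(\mu_1)$. Also $\kappa=o(v_1)$ and $\epsilon=o(1)$. For $k_j=\lfloor\beta\mu_j\rfloor$, Lemma 9 gives $V(k_j)\ge v_j/2$ and

$$\sum_j\frac{I_{\lfloor\beta k_j\rfloor}}{v_j}\le o(1)+\mathbb E\sum_i\ \sum_{j:\tau_i\le\beta k_j}2^{i-j}. \tag{16}$$

The failure of (15) contributes $o(1)$ to this expectation, so suppose that (15) holds. If $\tau_i\le\beta k_j$, then $(1-o(1))\mu_i\le\beta^2\mu_j$, which forces $j\ge i$. The first lock to be opened therefore contributes at most 2.

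For any later lock $i$, the condition $\tau_i\le\beta k_j$ requires $(1-o(1))(\mu_i+\mu_1)\le\beta^2\mu_j$. Since $\beta^{3J}\le\eta^{-1/2}$, this gives $\beta^{3(j-i+1)}\ge1+\sqrt\eta$ for large $M$. Hence $j-i+1\ge1/(6\sqrt\eta)$. All later locks together contribute at most $4J\,2^{-1/(6\sqrt\eta)}$, which is bounded by an absolute constant.

Thus (16) is $O(1)$, and some $j$ satisfies $I_{\lfloor\beta k_j\rfloor}=O(V(k_j)/J)$. Since $J=\Theta(\eta^{-1}\log(1/\eta))$, the theorem follows. ∎
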